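\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rex}{R_{\rm ex}}
\newcommand{\Rcl}{R_{\rm cl}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf On the Limits of Exact Screening and Perfect Classification with Hidden Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
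We determine how many observations are needed for exact feature screening, and for perfect binary classification, when the signals are unknown tuples of features of any fixed order. The features fall into unknown independent blocks of subexponential size. The signal distributions are fixed, but no parametric form is assumed for them or for the noise. For each task we find the critical value of $(\log d)/n$, where $d$ is the dimension and $n$ is the sample size. Both values are given by a minimum over the partitions of a signal. Below its critical value, each task is solved by a single procedure that needs only a bound on the order. Above it, under a square integrability condition, every procedure fails in the worst case. The classification result concerns polynomially many signals. When these are invisible in their proper marginals, the critical value for classification is strictly larger than the one for exact screening.
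\end{abstract}

\section{Introduction}\label{intro}

An ultrahigh-dimensional classification problem is usually solved in two steps: the covariates are screened, and a classifier is built on those that remain. Model-free methods such as those of Mai and Zou (2013) and Cui et al.\ (2015) aim at the sure screening property of Fan and Lv (2008), which allows noise to be retained. Roy, Sarkar, Dutta and Ghosh (2022) asked for more. Using energy distances, they sought the \emph{exact screening property} (ESP), under which the selected set equals the signal set with probability tending to one. They also considered \emph{paired features}, which have the same marginal distributions in the two classes but different joint distributions. For marginal signals, they proved ESP and deduced from it that their classifier can be \emph{perfect}, in the sense that its error tends to zero.

Their conditions are sufficient ones, and they require $\log d=O(n^\beta)$ with $\beta<1$. Two basic questions remain. How many observations does exact screening really need, when the signals may be hidden in unknown pairs or larger tuples? And is exact screening needed for classification at all? Two examples indicate the answers. In both, the classes have equal sizes and $\varphi_r$ is the standard normal density on $\mathbb R^r$.

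\begin{example}\label{ex1}
A signal is an $r$-tuple, $r\ge2$, with density $\varphi_r(x)$ in the first class and density $2\varphi_r(x)\mathbb I[x_1\cdots x_r>0]$ in the second.
\end{example}

The second density is the signed normal density of Dutta and Genton (2014), and the case $r=2$ is Example 8 of Roy et al.\ (2022). No proper subset of the tuple carries any information about the class. We will see that the critical sample size for finding a bounded number of such tuples is $2r\log_2 d$, to first order.

\begin{example}\label{ex2}
A signal is an $r$-tuple with densities $\{1\pm\theta\,{\rm sign}(x_1\cdots x_r)\}\varphi_r(x)$ in the two classes, where $0<\theta<1$.
\end{example}

Suppose that $r=2$, that there are $\sqrt d$ signals, and that $\theta$ is small. Exact screening then needs about nine times as many observations as perfect classification.

Sharp boundaries for such problems are known mainly for shifts in the mean. For classification with rare and weak Gaussian signals, they were found by Donoho and Jin (2008), Jin (2009) and Ingster et al.\ (2009). The last paper also gives upper bounds under a Cram\'er condition. Fan et al.\ (2013) allowed a sparse precision matrix, Wang et al.\ (2021) studied Gaussian quadratic discrimination, and Moryoussef and Kipnis (2026) treated a growing number of Gaussian classes. For exact support recovery in Gaussian models, see Genovese et al.\ (2012) and Butucea et al.\ (2018). We borrow from the classification literature the idea of selecting far more features than exact recovery would permit. Tests based on empirical divergences go back to Gutman (1989), and our screening rate for marginal signals is the inverse of his error exponent. Minima over partitions are familiar from secret key agreement (Csisz\'ar and Narayan, 2004; Chan et al., 2015). Recently, Wang and Hu (2026) showed that such minima, together with the effect of atypical observations, govern the matching of several views of the same objects. Their work is the closest to our screening result. We know of no earlier sharp boundary for classification with nonparametric signals hidden in unknown tuples.

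In this article, we answer both questions for fixed signal distributions of any fixed order, when the features form unknown independent blocks. (a) We find the critical value of $(\log d)/n$ for exact screening, and attain it without tuning or resampling. (b) We find the critical value for perfect classification with polynomially many signals, and attain it with one classifier. This is our main result. (c) We show that the second value is strictly larger for signals that are invisible in their proper marginals. The impossibility statements require a square integrability condition, which is automatic for marginal signals.

Section \ref{screen} describes the model and treats exact screening. The classifier and its optimality are the subject of Section \ref{class}. Section \ref{compare} compares the two critical values and evaluates them in the examples, and Section \ref{disc} discusses what is left open. All proofs are in Appendix \ref{app}.

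\section{Screening Based on Partition Information}\label{screen}

We observe independent samples of sizes $n_1$ and $n_2$ from distributions $\bF$ and $\bG$ on $\mathbb R^{d}$, with $n=n_1+n_2$. An integer $k$ is fixed throughout, and it bounds the order of the signals that we look for. The dimension $d=d_n$ and the number of signals $s=s_n\ge1$ satisfy
\begin{equation}\label{regime}
\frac{n_c}{n}\to w_c\in(0,1)\ \ (c=1,2),\qquad \frac{\log d}{n}\to R\in(0,\infty),\qquad \frac{\log s}{n}\to\sigma\in[0,R).
\end{equation}
We make the following assumption on the dependence.
\begin{enumerate}
\item[A1.] The coordinates can be partitioned into \emph{blocks} of size at most $b_n=e^{\sqrt n}$ that are mutually independent under $\bF$ and under $\bG$.
\end{enumerate}
The blocks are unknown, and the dependence within a block is arbitrary.

A \emph{law of order $r$} is a pair $P=(P_1,P_2)$ of probability measures on $\mathbb R^r$, one for each class. Its marginal on $T\subseteq[r]=\{1,\ldots,r\}$ is written $P^T$. We call $P$ \emph{informative} if $P_1\ne P_2$. We call it \emph{pure} if it is informative and none of its proper marginals is. A \emph{tuple} $u$ is a list of distinct coordinates, and its law is $\mathcal L(u)=(\bF_u,\bG_u)$. The signal set is
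\[
S_n=\{\text{sets of at most $k$ coordinates whose law is pure}\}.
\]
Its members of size one and two are the marginal signals and the paired features of Roy et al.\ (2022).

For two laws of the same order, put
\[
D(Q\|P)=w_1\KL(Q_1\|P_1)+w_2\KL(Q_2\|P_2),\qquad \bar Q=w_1Q_1+w_2Q_2,
\]
where $\KL$ is the Kullback--Leibler divergence. A single probability measure $H$ is identified with the law $(H,H)$. For a partition $\pi$ of $[r]$ into $|\pi|$ parts, the \emph{partition information} of $Q$ is
\begin{equation}\label{K}
K_\pi(Q)=D\Big(Q\,\Big\|\bigotimes_{B\in\pi}\bar Q^B\Big).
\end{equation}
For the partition with one part, this is the mutual information between the tuple and the class label, which we denote by $J(Q)$. The critical rate for screening will be
\begin{equation}\label{Rex}
\Rex(P,\sigma)=\inf_{Q:\,D(Q\|P)\le\sigma}\ \min_\pi\ \frac{K_\pi(Q)}{|\pi|}.
\end{equation}

The formula can be read as follows. Among $s$ signals with law $P$, some will have an empirical law close to $Q$ whenever $D(Q\|P)<\sigma$. A noise tuple that meets $|\pi|$ blocks can imitate $Q$ with probability about $e^{-nK_\pi(Q)}$, and there are about $d^{|\pi|}$ such tuples. Exact screening requires that no imitation occurs for any $\pi$.

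We now turn this into a method. At \emph{level} $\ell$, cut the real line into $2^\ell$ intervals of equal probability under the standard logistic distribution. Products of these intervals are called \emph{cells}, and $[P]_\ell$ is the law that $P$ induces on the cells. Let $\ell_n$ be the largest level with $2^{k\ell_n}\le n^{1/3}$. The \emph{type} $\widehat Q_u$ of a tuple $u$ is the pair of its empirical distributions on the cells in the two samples. Whenever $D$ and $K_\pi$ are applied to types, the weights $w_c$ are the actual class proportions.

A set $u$ of at most $k$ coordinates is \emph{flagged} if, at level $\ell_n$,
\begin{equation}\label{flag}
nK_\pi(\widehat Q_u)>|\pi|\log d+n^{2/3}\quad\text{for every partition $\pi$ of $u$}.
\end{equation}
The screened set $\widehat S_n$ consists of the flagged sets that have no flagged proper subset. We refer to this method as \emph{information screening} (InfoS).

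\subsection{Screening Property of InfoS}

The lower bounds need one condition on a signal law $P$ of order $r$.
\begin{enumerate}
\item[A2.] Both $P_1$ and $P_2$ have square integrable densities with respect to $\nu=\bigotimes_{j=1}^r\bar P^{\{j\}}$.
\end{enumerate}
This holds whenever $r=1$, for all laws with finite support, and in Examples \ref{ex1} and \ref{ex2}. It is inherited by marginals.

Let $\mathcal P$ be a finite family of pure laws of orders at most $k$. Let $\mathcal S_n(\mathcal P)$ be the class of all $(\bF,\bG)$ satisfying A1 such that $|S_n|\le s$ and each member of $S_n$, suitably ordered, has its law in $\mathcal P$. The distribution of the noise is otherwise unrestricted.

\begin{theorem}\label{thm1}
Assume \eqref{regime}, and let $R^*=\min_{P\in\mathcal P}\Rex(P,\sigma)$.
\begin{enumerate}
\item[(a)] If $R<R^*$, then InfoS satisfies $\sup_{\mathcal S_n(\mathcal P)}\Pr[\widehat S_n\ne S_n]\to0$.
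\item[(b)] If $R>R^*$ and the members of $\mathcal P$ satisfy {\rm A2}, then $\sup_{\mathcal S_n(\mathcal P)}\Pr[\widetilde S_n\ne S_n]\to1$ for every sequence of estimators $\widetilde S_n$.
\end{enumerate}
\end{theorem}

The estimators in (b) may depend on $\mathcal P$ and $s$, whereas InfoS uses neither. So, to first order, there is no cost in sample size for not knowing the signal distributions or their number.

\begin{remark}
For $k=1$, the proof of part (a) does not use {\rm A1}. The result then holds under arbitrary dependence.
\end{remark}

\begin{remark}
The rate \eqref{Rex} does not change when the coordinates are rescaled. In contrast, an energy distance based on a bounded continuous function tends to zero when the coordinates are shrunk. Hence no lower bound on the smallest such energy is necessary for exact screening.
\end{remark}

\section{Classification Using Joint Cumulants}\label{class}

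A classifier can tolerate many false selections, provided that their contributions average out. This is delicate for interactions, since the selected tuples overlap and the noise distributions are unknown. We use a discriminant in which tuples that meet different sets of blocks contribute uncorrelated terms.

Split the data from each class into three parts. The \emph{design sample} has $2k+1$ observations per class, denoted by $\bX^0,\ldots,\bX^{2k}$ and $\bY^0,\ldots,\bY^{2k}$. The \emph{validation sample} has $\lceil n^{2/3}\rceil$ observations per class. The remaining observations form the \emph{screening sample}.

Fix a level $\ell$, and let $\phi(x)\in\{0,1\}^{2^\ell}$ indicate the interval containing $x\in\mathbb R$. For a tuple $u=(u_1,\ldots,u_r)$ and points $\bx^1,\ldots,\bx^r\in\mathbb R^d$, define the array
\[
M_u(\bx^1,\ldots,\bx^r)=\frac1r\bigotimes_{j=1}^r\ \sum_{t=1}^r\omega_r^{\,t}\,\phi(x^t_{u_j}),
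\]
where $\omega_r$ is a primitive $r$-th root of unity. Let $\kappa_\bF(u)$ be the array of joint cumulants of $\phi(X_{u_1}),\ldots,\phi(X_{u_r})$ under $\bF$, and define $\kappa_\bG(u)$ likewise. By a formula of Good (1975), $M_u$ is unbiased for $\kappa_\bF(u)$ when its arguments are independent draws from $\bF$. Put
\begin{align*}
W_u&=M_u(\bX^1,\ldots,\bX^r)-M_u(\bY^1,\ldots,\bY^r),\\
g_u(\bz)&=\sum_{t=1}^rM_u(\bX^{k+1},\ldots,\bX^{k+t-1},\bz,\bY^{k+t+1},\ldots,\bY^{k+r}).
\end{align*}
For a collection $\cU$ of tuples, let $\overline{\cU}$ be the set of all nonempty subtuples of its members. The discriminant is
\begin{equation}\label{xi}
\xi_\cU(\bz)={\rm Re}\sum_{u\in\overline\cU}\Big\langle W_u,\ g_u(\bz)-\tfrac12g_u(\bX^0)-\tfrac12g_u(\bY^0)\Big\rangle .
\end{equation}
The classifier $\delta_\cU$ assigns $\bz$ to the first class if $\xi_\cU(\bz)>0$, and to the second class otherwise. For single coordinates, \eqref{xi} is a version of the energy discriminant of Roy et al.\ (2022), with the 0--1 dissimilarity between cells.

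It remains to choose $\cU$. For each level $\ell\le\ell_n$, each order $r\le k$ and each possible type $Q$, let $\cU_Q$ be the set of $r$-tuples whose type in the screening sample equals $Q$. Among all the classifiers $\delta_{\cU_Q}$, we select one with the smallest validation error, averaged over the two classes. The result is denoted by $\delta_{\rm Info}$.

\subsection{Consistency and Optimality}

For an informative law $P$ of order $r\le k$, define
\begin{equation}\label{Rcl}
\Rcl(P,\sigma)=\max_{T:\,P^T\ \rm informative}\ \ \sup_{Q:\,D(Q\|P^T)\le\sigma}\ \ \min_{\pi}\ \frac{K_\pi(Q)+2\{\sigma-D(Q\|P^T)\}}{|\pi|},
\end{equation}
where $T\subseteq[r]$, $Q$ is a law on $\mathbb R^T$, and $\pi$ runs over the partitions of $T$. About $e^{n\{\sigma-D(Q\|P^T)\}}$ signals look like $Q$ on $T$. The inequality $R<\Rcl$ says that, for some $T$ and $Q$, this number exceeds the \emph{square root} of the number of imitations of every kind.

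Let $\mathcal C_n(P)$ be the class of all $(\bF,\bG)$ satisfying A1 that contain $s$ disjoint tuples with law $P$, each lying within a block. Nothing else is assumed. In particular, $P$ need not be pure, and any number of other signals may be present. Let $\Delta(\delta)$ be the average of the two misclassification probabilities of $\delta$, taken over the training data and the test point.

\begin{theorem}\label{thm2}
Assume \eqref{regime} with $\sigma>0$, and let $P$ be an informative law of order $r\le k$.
\begin{enumerate}
\item[(a)] If $R<\Rcl(P,\sigma)$, then $\sup_{\mathcal C_n(P)}\Delta(\delta_{\rm Info})\to0$.
\item[(b)] If $R>\Rcl(P,\sigma)$ and $P$ satisfies {\rm A2}, then $\inf_\delta\sup_{\mathcal C_n(P)}\Delta(\delta)\to1/2$. This remains true if the blocks have size at most $r$, the $s$ tuples are blocks, and every other block has the same distribution in the two classes.
\end{enumerate}
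\end{theorem}

Thus the minimax error jumps from $0$ to $1/2$ at $\Rcl$, although the Bayes error tends to zero on both sides. The classifier $\delta_{\rm Info}$ does not depend on $P$ or $s$, so it attains the boundary for all of them at once.

Two features of the proof may be of independent use. In part (a), other signals could produce many additional imitations. We show that whenever they do, they are numerous enough to permit classification at a lower order. In part (b), the likelihood ratio is a sum over hypergraph matchings, and we avoid computing its moments. We change the test point one signal at a time, and bound each change by a Poisson integration by parts and an induction on sub-tuples.

\section{Comparison of the Two Critical Rates}\label{compare}

The \emph{shared information} of a family of random variables is the minimum, over its partitions $\Pi$ into at least two parts, of the divergence of the joint distribution from the product of the distributions of the parts, divided by $|\Pi|-1$. For finite alphabets, it equals the secret key capacity of the family (see Chan et al., 2015).

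\begin{proposition}\label{prop1}
Let $P$ be a pure law of order $r$.
\begin{enumerate}
\item[(a)] $\Rex(P,0)$ is the shared information of the $r$ coordinates and the class label, where the label has probabilities $(w_1,w_2)$.
\item[(b)] $\Rcl(P,\sigma)\ge\Rex(P,0)+2\sigma/r\ge\Rex(P,\sigma)+2\sigma/r$.
\end{enumerate}
\end{proposition}

Suppose that $P$ is pure and satisfies A2, and that $\max\{\sigma,\Rex(P,\sigma)\}<R<\Rcl(P,\sigma)$. Among models consisting of $s$ copies of $P$ and noise, exact screening is then impossible, while $\delta_{\rm Info}$ is perfect. By part (b), this range of $R$ is nonempty for all small $\sigma>0$, and for all $\sigma>0$ if $r\le2$.

Let us return to the examples, with $w_1=w_2=1/2$. In Example \ref{ex1}, $K_\pi(P)=\frac12\log2$ whenever $|\pi|\ge2$, and $J(P)=\frac34\log\frac43>\frac14\log 2$. Hence $\Rex(P,0)=(\log2)/(2r)$, which gives the sample size $2r\log_2d$. For Example \ref{ex2}, let $h_a(t)$ be the divergence of a $\pm1$ variable with mean $t$ from one with mean $a$.

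\begin{proposition}\label{prop2}
In Example \ref{ex2}, with $t$ ranging over $[-1,1]$,
\[
r\Rex(P,\sigma)=\min_{h_\theta(t)\le\sigma}h_0(t),\qquad
r\Rcl(P,\sigma)=\max_{h_\theta(t)\le\sigma}\{h_0(t)+2\sigma-2h_\theta(t)\}.
\]
\end{proposition}

Take $s=d^\beta$ with $0<\beta<1$, and $n=2c\,\theta^{-2}\log d$. Now let $\theta\to0$ in these formulas, using $h_a(t)\sim(t-a)^2/2$. The critical values of $c$ become
\[
c_{\rm ex}=(\sqrt r+\sqrt\beta)^2,\qquad
c_{\rm cl}=\begin{cases}(\sqrt r-\sqrt\beta)^2,&\beta\le r/4,\\ \max\{r/2-\beta,\,0\},&\beta>r/4.\end{cases}
\]
For $r=1$, these are the classical Gaussian curves for exact recovery and for classification. For $r=2$ and $\beta=1/2$, they equal $9/2$ and $1/2$, which gives the factor nine mentioned in Section \ref{intro}.

\section{Discussion}\label{disc}

For fixed signal distributions and independent blocks, we have located the boundaries for exact screening and for perfect classification, and attained each with one model-free procedure. Both depend on the partitions of a signal, because noise can imitate a signal by assembling it from several blocks. For a pure signal, exact screening is decided by the least favourable signals in the sample, while classification can rely on the most favourable ones.

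Several questions remain open. Our theorems do not cover signal distributions that vary with $n$, or the critical values themselves. The results are of first order, and the grids and sample splits were chosen for the proofs rather than for small samples. Both procedures examine all tuples of size at most $k$, so their cost is $d^{k+o(1)}$. Finally, we do not know the boundaries for interactions when A1 is dropped.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46, 1837--1875.
\item Chan, C., Al-Bashabsheh, A., Ebrahimi, J. B., Kaced, T. and Liu, T. (2015). Multivariate mutual information inspired by secret-key agreement. \emph{Proc. IEEE} 103, 1883--1913.
\item Csisz\'ar, I. and K\"orner, J. (2011). \emph{Information Theory}, 2nd ed. Cambridge University Press.
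\item Csisz\'ar, I. and Narayan, P. (2004). Secrecy capacities for multiple terminals. \emph{IEEE Trans. Inform. Theory} 50, 3047--3061.
\item Cui, H., Li, R. and Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. \emph{J. Amer. Statist. Assoc.} 110, 630--641.
\item Donoho, D. and Jin, J. (2008). Higher criticism thresholding: optimal feature selection when useful features are rare and weak. \emph{Proc. Natl. Acad. Sci.} 105, 14790--14795.
\item Dutta, S. and Genton, M. G. (2014). A non-Gaussian multivariate distribution with all lower-dimensional Gaussians and related families. \emph{J. Multivariate Anal.} 132, 82--93.
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70, 849--911.
\item Fan, Y., Jin, J. and Yao, Z. (2013). Optimal classification in sparse Gaussian graphic model. \emph{Ann. Statist.} 41, 2537--2571.
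\item Genovese, C. R., Jin, J., Wasserman, L. and Yao, Z. (2012). A comparison of the lasso and marginal regression. \emph{J. Mach. Learn. Res.} 13, 2107--2143.
\item Good, I. J. (1975). A new formula for cumulants. \emph{Math. Proc. Cambridge Philos. Soc.} 78, 333--337.
\item Gutman, M. (1989). Asymptotically optimal classification for multiple tests with empirically observed statistics. \emph{IEEE Trans. Inform. Theory} 35, 401--408.
\item Ingster, Yu. I., Pouet, C. and Tsybakov, A. B. (2009). Sparse classification boundaries. arXiv:0903.4807.
\item Jin, J. (2009). Impossibility of successful classification when useful features are rare and weak. \emph{Proc. Natl. Acad. Sci.} 106, 8859--8864.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Mai, Q. and Zou, H. (2013). The Kolmogorov filter for variable screening in high-dimensional binary classification. \emph{Biometrika} 100, 229--234.
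\item Moryoussef, G. and Kipnis, A. (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.
\item Roy, S., Sarkar, S., Dutta, S. and Ghosh, A. K. (2022). On exact feature screening in ultrahigh-dimensional binary classification. arXiv:2205.03831.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\item van Erven, T. and Harremo\"es, P. (2014). R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory} 60, 3797--3820.
\item Wang, R. and Hu, J. (2026). Shared information governs multi-view planted matching. arXiv:2611.32892.
\item Wang, W., Wu, J. and Yao, Z. (2021). Phase transitions for high-dimensional quadratic discriminant analysis with rare and weak signals. Preprint.
\end{list}}

\appendix
\section{Proofs and Mathematical Details}\label{app}

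The letter $C$ denotes a finite constant, which may change from line to line. It does not depend on $n$ or on the member of the class under study. All $o(\cdot)$ terms are uniform in the same sense. We use three standard facts.

\medskip\noindent{\bf (F1) Chain rule.} Put $V_\pi(Q)=\sum_cw_c\KL(Q_c\|\bigotimes_{B\in\pi}Q_c^B)$. If $P_c=\bigotimes_{B\in\pi}P_c^B$ for $c=1,2$, then
\begin{equation}\label{chain}
D(Q\|P)=V_\pi(Q)+\sum_{B\in\pi}D(Q^B\|P^B).
\end{equation}
Also, $K_\pi(Q)$ is the minimum of $D(Q\|H)$ over single probability measures $H$ that are products along $\pi$.

\medskip\noindent{\bf (F2) Refinement.} As $\ell\to\infty$, we have $D([Q]_\ell\|[P]_\ell)\uparrow D(Q\|P)$, and hence $K_\pi([Q]_\ell)\uparrow K_\pi(Q)$. The divergence is convex, and it is lower semicontinuous under setwise convergence (see van Erven and Harremo\"es, 2014). A law $Q$ on the cells with $D(Q\|[P]_\ell)<\infty$ has a \emph{lift} to $\mathbb R^r$, obtained by distributing the mass of $Q_c$ within each cell in proportion to $P_c$. Lifting preserves the divergence from $P$ and does not decrease $K_\pi$.

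\medskip\noindent{\bf (F3) Types.} Consider a sample of total size $m\le n$, a level $\ell\le\ell_n$ and an order $r\le k$. There are at most $\tau_n=(n+1)^{2n^{1/3}}$ types. For each type $Q$,
\begin{equation}\label{types}
\tau_n^{-1}e^{-mD(Q\|[\mathcal L(u)]_\ell)}\le\Pr[\widehat Q_u=Q]\le e^{-mD(Q\|[\mathcal L(u)]_\ell)}
\end{equation}
(Csisz\'ar and K\"orner, 2011, Chapter 2). At a fixed level, replacing the class proportions by their limits changes $K_\pi$ by $o(1)$ uniformly, and changes $D$ by a factor $1+o(1)$.

\medskip
The blocks induce a partition $\pi(u)$ of each tuple $u$. We call $u$ \emph{internal} if it lies within one block.

\subsection*{Exact screening}

\noindent{\bf Proof of Theorem \ref{thm1}(a):}
Every informative set of size at most $k$ contains a member of $S_n$. So $\widehat S_n=S_n$ if no uninformative set is flagged and every member of $S_n$ is flagged.

If $u$ is uninformative, then its law is a single measure that is a product along $\pi(u)$. By (F1) and (F3), $u$ is flagged with probability at most $\tau_nd^{-|\pi(u)|}e^{-n^{2/3}}$. At most $Cd^jb_n^k$ sets have $|\pi(u)|=j$. So the probability of a false flag is at most $C\tau_nb_n^ke^{-n^{2/3}}\to0$.

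Now fix $P\in\mathcal P$. We claim that there are $\ell$ and $\epsilon>0$ such that every law $Q$ on the cells of level $\ell$ satisfies
\begin{equation}\label{claim}
D(Q\|[P]_\ell)\le\sigma+\epsilon\quad\Longrightarrow\quad K_\pi(Q)\ge|\pi|(R+\epsilon)\ \text{ for all }\pi .
\end{equation}
Suppose not. For each $\ell$, take a counterexample with $\epsilon=1/\ell$, and let $Q_{(\ell)}$ be its lift. Along a subsequence, the violating partition $\pi$ is constant. The densities of the lifts with respect to $P_c$ have bounded entropy, so they are uniformly integrable. By the Dunford--Pettis theorem, a further subsequence converges setwise to a law $Q$, and $D(Q\|P)\le\sigma$. For every fixed $j$, we have $K_\pi([Q]_j)=\lim_\ell K_\pi([Q_{(\ell)}]_j)\le|\pi|R$. Hence $K_\pi(Q)\le|\pi|R$, which contradicts $R<\Rex(P,\sigma)$.

Suppose that a signal with law $P$ is not flagged. Coarsening does not increase $K_\pi$, so its type at level $\ell$ has $K_\pi\le|\pi|R+o(1)$ for some $\pi$. By \eqref{claim} and (F3), this has probability at most $e^{-n(\sigma+\epsilon)+o(n)}$. A union bound over the at most $s$ signals completes the proof. \QEDB

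\medskip\noindent{\bf Proof of Theorem \ref{thm1}(b):}
Choose $P\in\mathcal P$ of order $r$, a law $Q$ and a partition $\pi$ with $D(Q\|P)\le\sigma$ and $K_\pi(Q)<|\pi|R$. Put $H^B=(1-\rho)\bar Q^B+\rho\nu^B$ and $H=\bigotimes_{B\in\pi}H^B$. For small $\rho>0$, we have $D(Q\|H)<|\pi|R$. Since $H\ge\rho^r\nu$, condition A2 gives $D(P\|H)<\infty$. If $\sigma>0$, we move $Q$ slightly towards $P$. By convexity, we may then assume that $D(Q\|P)<\sigma$ and $D(Q\|H)<|\pi|R$. If $\sigma=0$, then $Q=P$.

Write $\bP=P_1^{\otimes n_1}\otimes P_2^{\otimes n_2}$, and define $\bQ$ similarly. For small $\epsilon>0$, let
\[
A=\Big\{\log\frac{d\bQ}{d\bP}\le n\{D(Q\|P)+\epsilon\},\quad \log\frac{d\bP}{dH^{\otimes n}}\le n\{D(Q\|H)-D(Q\|P)+\epsilon\}\Big\}.
\]
The law of large numbers gives $\bQ(A)\to1$. Hence $\bP(A)\ge\frac12e^{-n\{D(Q\|P)+\epsilon\}}$ for large $n$. It follows that the density of $\bP(\cdot\mid A)$ with respect to $H^{\otimes n}$ is at most $\Lambda_n=2e^{n\{D(Q\|H)+2\epsilon\}}$. Moreover, with probability tending to one, at least one of $s$ independent draws from $\bP$ falls in $A$. For $\sigma>0$ this holds because $s\bP(A)\to\infty$, and for $\sigma=0$ because $\bP(A)\to1$.

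Let $d'=\lfloor d/r\rfloor$. For each $B\in\pi$, reserve $d'$ disjoint slots of $|B|$ coordinates. Place $s$ independent copies of $P$ at random, each copy using one slot of each kind. Fill the other slots independently with the measures $H^B$, and fill any remaining coordinates with independent standard normal noise. Since $P$ is pure, $S_n$ consists exactly of the $s$ copies, and the model belongs to $\mathcal S_n(\mathcal P)$.

Consider the first copy whose data lie in $A$. Reveal its index, together with the positions and the data of all the other copies. Its own data then have distribution $\bP(\cdot\mid A)$, and its position is uniform among $N=(d'-s+1)^{|\pi|}$ possibilities. For each position, the unrevealed data have density at most $\Lambda_n$ with respect to the distribution in which all unrevealed slots contain noise. Different positions give different signal sets. So any estimator is correct with conditional probability at most $\Lambda_n/N$, which tends to zero if $\epsilon$ is small. \QEDB

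\subsection*{Upper bound for classification}

At a given level $\ell\le\ell_n$, call a tuple $u$ \emph{strong} if it is internal and the cell probabilities of $\bF_u$ and $\bG_u$ differ by at least $1/n$ in $\ell_1$ norm.

\begin{lemma}\label{risk}
Assume {\rm A1}. If $\cU$ is a fixed collection of tuples of order at most $k$ that contains $a\ge1$ strong tuples, then $\Delta(\delta_\cU)\le Cn^8b_n^{3k}|\cU|/a^2$.
\end{lemma}

\noindent{\bf Proof:}
We first recall the proof of Good's formula. Let $(U^t_1,\ldots,U^t_r)$, $1\le t\le r$, be independent copies of a bounded random vector, and put $\widetilde U_j=\sum_t\omega_r^tU^t_j$. The joint cumulant of $(\widetilde U_j)_{j\in B}$ equals $\sum_t\omega_r^{t|B|}$ times that of $(U_j)_{j\in B}$. This factor is $0$ if $0<|B|<r$, and it is $r$ if $|B|=r$. By the moment--cumulant formula,
\begin{equation}\label{good}
E\prod_{j\in B}\widetilde U_j=0\quad(0<|B|<r),\qquad E\prod_{j=1}^r\widetilde U_j=r\,{\rm cum}(U_1,\ldots,U_r).
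\end{equation}
Hence $EW_u=\kappa_\bF(u)-\kappa_\bG(u)$.

The difference between the means of $g_u(\bZ)$ under $\bZ\sim\bF$ and $\bZ\sim\bG$ is a telescoping sum, and it also equals $\kappa_\bF(u)-\kappa_\bG(u)$. The two factors in each term of \eqref{xi} are independent. So $E\xi_\cU(\bZ)$ equals $\mu$ under $\bF$ and $-\mu$ under $\bG$, where
\[
\mu=\frac12\sum_{u\in\overline\cU}\|\kappa_\bF(u)-\kappa_\bG(u)\|^2 .
\]

The array of cell probabilities of $\bF_u$ is $\sum_\pi\bigotimes_{B\in\pi}\kappa_\bF(u_B)$, and similarly for $\bG_u$. All cumulant arrays have Euclidean norm at most $C$. For a strong tuple, the two arrays of cell probabilities are at Euclidean distance at least $n^{-2}$. Therefore some subtuple $v$ has $\|\kappa_\bF(v)-\kappa_\bG(v)\|\ge n^{-2}/C$. Each such $v$ is contained in at most $Cb_n^k$ internal tuples. Thus $\mu\ge a/(Cn^4b_n^k)$.

To bound the variance, group the terms of \eqref{xi} according to the set of blocks met by $u$. Each term is bounded by $C$, and each group has at most $Cb_n^k$ terms. We claim that different groups are uncorrelated. Of two different groups, one meets a block that the other avoids. If the first group meets only this block, the two groups are independent. Otherwise, integrate out the coordinates in this block of $\bX^1,\ldots,\bX^k$ and $\bY^1,\ldots,\bY^k$. By A1 and the first part of \eqref{good}, this turns every $W_u$ in the first group into zero. It affects neither the second factors in \eqref{xi} nor the other group. This proves the claim.

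It follows that ${\rm Var}\,\xi_\cU(\bZ)\le Cb_n^k|\cU|$ in both classes. Chebyshev's inequality gives the result. \QEDB

\medskip\noindent{\bf Proof of Theorem \ref{thm2}(a):}
Let $m=n-o(n)$ be the size of the screening sample. For a type $Q$, put
\[
\mathcal M(Q)=\max_\pi d^{|\pi|}e^{-mK_\pi(Q)}.
\]

\emph{Step 1: choice of a type.} Since $R<\Rcl$, there are an informative marginal $P^T$ and a law $Q^*$ such that $x=\sigma-D(Q^*\|P^T)\ge0$ and $2x+K_\pi(Q^*)>|\pi|R$ for all $\pi$. By (F2), the same statements hold on the cells of a sufficiently large fixed level $\ell$, at which $[P^T]_\ell$ is also informative. We work at this level. Moving $Q^*$ slightly towards $[P^T]_\ell$, we may assume that $x>0$, because $\sigma>0$.

Choose types $Q=Q_{(n)}$ that converge to $Q^*$ and have the same support. Let $\mu_n$ be $s$ times the probability that a tuple with law $P^T$ has type $Q$. By \eqref{types}, there is $\epsilon>0$ such that, for large $n$,
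\begin{equation}\label{mu}
\mu_n\ge e^{\epsilon n},\qquad \mu_n^2\ge e^{\epsilon n}\mathcal M(Q).
\end{equation}

\emph{Step 2: expected counts.} For nonempty $A\subseteq T$, let $N_A$ be the expected number of internal tuples of type $Q^A$. Let $N_A^*$ be the expected number of strong tuples of that type. The $s$ disjoint tuples with law $P$ give
\begin{equation}\label{planted}
N_A\ge\mu_n\quad\text{for all }A,\qquad N_T^*\ge\mu_n .
\end{equation}

Let $u$ be internal but not strong. The cellwise maximum of $\bF_u$ and $\bG_u$ has total mass at most $1+1/n$. So both are bounded by $(1+1/n)H$ for a single probability measure $H$ on the cells. By (F1) and (F3), $\Pr[\widehat Q_u=Q^A]\le e\cdot e^{-mJ(Q^A)}$. There are at most $db_n^k$ internal tuples of each order, so
\begin{equation}\label{weak}
N_A-N_A^*\le\eta_n\mathcal M(Q^A),\qquad\text{where }\eta_n=eb_n^k .
\end{equation}

Next, let $u$ be any tuple indexed by $A$, with $\pi(u)=\pi$. By \eqref{chain} and both inequalities in \eqref{types},
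\[
\Pr[\widehat Q_u=Q^A]\le\tau_n^ke^{-mV_\pi(Q^A)}\prod_{B\in\pi}\Pr[\widehat Q_{u_B}=Q^B].
\]
The subtuples $u_B$ are internal. Summing over $u$, we obtain
\begin{equation}\label{count}
E|\cU_{Q^A}|\le N_A+\tau_n^k\sum_{\pi:\,|\pi|\ge2}e^{-mV_\pi(Q^A)}\prod_{B\in\pi}N_B .
\end{equation}
Suppose that each part $B$ of $\pi$ is divided further by a partition $\pi_B$, and let $\pi'$ be the resulting partition of $A$. Then \eqref{chain} gives $K_{\pi'}(Q^A)=V_\pi(Q^A)+\sum_BK_{\pi_B}(Q^B)$, and $|\pi'|=\sum_B|\pi_B|$. Hence
\begin{equation}\label{super}
e^{-mV_\pi(Q^A)}\prod_{B\in\pi}\mathcal M(Q^B)\le\mathcal M(Q^A).
\end{equation}

\emph{Step 3: a dichotomy.} Call $A$ \emph{rich} if $N_A>2\eta_n\mathcal M(Q^A)$. If a rich set exists, let $A$ be a minimal one. Otherwise, let $A=T$. In both cases no proper subset of $A$ is rich. So \eqref{count} and \eqref{super} give
\[
E|\cU_{Q^A}|\le N_A+e^{o(n)}\mathcal M(Q^A).
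\]
If $A$ is rich, then $E|\cU_{Q^A}|\le e^{o(n)}N_A$, and $N_A^*\ge N_A/2\ge\mu_n/2$ by \eqref{weak} and \eqref{planted}. If no set is rich, then $E|\cU_{Q}|\le e^{o(n)}\mathcal M(Q)$ and $N_T^*\ge\mu_n$. In either case, \eqref{mu} shows that
\begin{equation}\label{ratio}
N_A^*\ge e^{\epsilon n}/2,\qquad E|\cU_{Q^A}|\le e^{-\epsilon n+o(n)}(N_A^*)^2 .
\end{equation}

\emph{Step 4: conclusion.} The number $a$ of strong tuples in $\cU_{Q^A}$ is a sum of independent contributions from the blocks, each lying in $[0,b_n^k]$. Its mean is $N_A^*$, and its variance is at most $b_n^kN_A^*$. So, with probability tending to one, $a\ge N_A^*/2$ and $|\cU_{Q^A}|\le nE|\cU_{Q^A}|$. Apply Lemma \ref{risk} conditionally on the screening sample. Together with \eqref{ratio}, it gives $\Delta(\delta_{\cU_{Q^A}})\to0$.

Finally, there are at most $k\ell_n\tau_n$ candidate classifiers. Condition on the screening and design samples. By Hoeffding's inequality, the probability that some validation error differs from the corresponding conditional error by more than $n^{-1/12}$ is at most $Ck\ell_n\tau_ne^{-\sqrt n}\to0$. Hence $\Delta(\delta_{\rm Info})\le\Delta(\delta_{\cU_{Q^A}})+o(1)\to0$, uniformly over $\mathcal C_n(P)$. \QEDB

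\subsection*{Lower bound for classification}

The first lemma finds noise distributions that hide a given marginal of the signal.

\begin{lemma}\label{dual}
Let $P$ be a law of order $r$ satisfying {\rm A2}, and let $\sigma>0$. Suppose that
\[
R>R_0:=\sup_{Q:\,D(Q\|P)\le\sigma}\min_\pi\frac{K_\pi(Q)+2\{\sigma-D(Q\|P)\}}{|\pi|}.
\]
Then there are numbers $\lambda_\pi\ge0$ with $\sum_\pi\lambda_\pi\le1$, and probability measures $H_\pi\ge\nu/C$, with $H_\pi$ a product along $\pi$, such that
\begin{equation}\label{cert}
\sigma+\sum_\pi\lambda_\pi(\sigma-|\pi|R)+\sum_cw_c\log\int\prod_\pi\Big(\frac{dP_c}{dH_\pi}\Big)^{\lambda_\pi}dP_c<0 .
\end{equation}
\end{lemma}

\noindent{\bf Proof:}
Fix a level $\ell$, and discard the cells that are $\nu$-null. Let $Q$ range over the compact convex set of laws on the cells with $Q_c\ll[P_c]_\ell$. Put $x(Q)=\sigma-D(Q\|[P]_\ell)$ and $G_\pi(Q)=2x(Q)+K_\pi(Q)$. By (F1),
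\begin{equation}\label{G}
G_\pi(Q)=x(Q)+\sigma+\inf_{H}\sum_cw_c\int\log\frac{[P_c]_\ell}{H}\,dQ_c,
\end{equation}
where $H$ runs over the strictly positive products along $\pi$. Hence $G_\pi$ is concave, and it is also continuous.

Choose $0<\epsilon<\min\{\sigma,R\}$ so that $(1-\epsilon/\sigma)(R-\epsilon)>R_0$. We claim that
\begin{equation}\label{primal}
\max_Q\ \min\Big\{x(Q),\ \min_\pi\big(G_\pi(Q)-|\pi|R\big)\Big\}\le-\epsilon .
\end{equation}
Suppose that some $Q$ violates this, and put $Q'=(1-t)Q+t[P]_\ell$ with $t=\epsilon/\sigma$. By concavity, $x(Q')\ge0$. Since $G_\pi([P]_\ell)\ge0$, concavity also gives $G_\pi(Q')\ge(1-t)|\pi|(R-\epsilon)>|\pi|R_0$ for every $\pi$. The lift of $Q'$ then contradicts the definition of $R_0$.

Write $|\lambda|=\sum_\pi\lambda_\pi$. The minimum in \eqref{primal} is the minimum over $\lambda$ of $(1-|\lambda|)x+\sum_\pi\lambda_\pi(G_\pi-|\pi|R)$. Sion's (1958) theorem allows a maximum over a compact convex set to be exchanged with an infimum over a convex set, for a continuous concave--convex function. So there is one $\lambda$ for which this expression is at most $-\epsilon$ for all $Q$. Substituting \eqref{G}, we get
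\[
\max_Q\inf_{(H_\pi)}\Big[x(Q)+\sum_\pi\lambda_\pi\Big(\sigma-|\pi|R+\sum_cw_c\int\log\frac{[P_c]_\ell}{H_\pi}\,dQ_c\Big)\Big]\le-\epsilon .
\]
The bracket is concave in $Q$ and convex in the factors of the measures $H_\pi$. So we may exchange the maximum and the infimum again. By the Gibbs variational formula, the maximum over $Q$ is the left side of \eqref{cert} with $[P]_\ell$ in place of $P$. Thus this quantity is at most $-\epsilon/2$ for suitable $H_\pi$.

Replace each factor $H_\pi^B$ by $(1-\rho)H_\pi^B+\rho[\nu^B]_\ell$, where $-r\log(1-\rho)=\epsilon/4$. The quantity is still at most $-\epsilon/4$. Extend $H_\pi$ to $\mathbb R^r$ by giving it a density $f_\pi$ with respect to $\nu$ that is constant on cells. It remains a product along $\pi$, and $f_\pi\ge\rho^r$.

Let $p=dP_c/d\nu$, and let $p_\ell$ be its conditional expectation given the cells. The integral in \eqref{cert} is $\int p^{1+|\lambda|}\prod_\pi f_\pi^{-\lambda_\pi}d\nu$. Its version on the cells is the same expression with $p_\ell$ in place of $p$, and this is at least $1$ by Jensen's inequality. The two integrals differ by at most
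\[
2\rho^{-r}\,\|1+p+p_\ell\|_{L^2(\nu)}\,\|p-p_\ell\|_{L^2(\nu)} .
\]
Since $\rho$ does not depend on $\ell$, this tends to zero by A2 and martingale convergence. So \eqref{cert} holds if $\ell$ is large. \QEDB

\medskip
The second lemma is a standard consequence of the Mecke formula (Last and Penrose, 2017).

\begin{lemma}\label{poisson}
Let $\zeta_1,\ldots,\zeta_q$ be independent Poisson processes with finite intensity measures $\gamma_1,\ldots,\gamma_q$. Let $f$ be a function of them with $|f|\le1$, and let $S_j(x)$ be the operator that adds the point $x$ to $\zeta_j$. For every $\psi\in L^2(\gamma_1\otimes\cdots\otimes\gamma_q)$,
\[
\Big|\int E\Big[\prod_{j=1}^q\{S_j(x_j)-1\}f\Big]\,\psi(x_1,\ldots,x_q)\prod_j\gamma_j(dx_j)\Big|\le\|\psi\|_{L^2}.
\]
\end{lemma}

\noindent{\bf Proof:}
For one process, the Mecke formula gives $\int E[\{S(x)-1\}f]\psi(x)\gamma(dx)=E[f\int\psi\,d(\zeta-\gamma)]$. Applying it to each process in turn shows that the integral in the lemma equals $E[fI]$, where $I=\int\psi\prod_jd(\zeta_j-\gamma_j)$. The variance formula for Poisson integrals, also applied to each process in turn, gives $EI^2=\|\psi\|_{L^2}^2$. The result follows from the Cauchy--Schwarz inequality. \QEDB

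\medskip\noindent{\bf Proof of Theorem \ref{thm2}(b):}
Random guessing has error $1/2$, so only the lower bound needs proof. For each informative marginal $P^T$, Lemma \ref{dual} provides numbers $\lambda_{T,\pi}$ and measures $H_{T,\pi}=\bigotimes_{B\in\pi}H_{T,\pi}^B$.

\emph{Step 1: the prior.} Take $s$ blocks with law $P$. For each triple $(T,\pi,B)$, add an independent Poisson number of noise blocks with distribution $H_{T,\pi}^B$ in both classes. These Poisson numbers have mean $d'$, where $d'/d$ is a small positive constant. With probability tending to one, at most $d$ coordinates have been used. Pad with independent standard normal coordinates up to dimension $d$, and put all the coordinates in uniformly random order. The resulting model belongs to $\mathcal C_n(P)$ and has the restricted form stated in the theorem. On the exceptional event, use any fixed model of that form.

The \emph{column} of a coordinate consists of its $n$ training values and its test value. Let $\cN$ be the multiset of all columns other than the padding. Given $\cN$, the data are produced by a mechanism that does not depend on the class of the test point. For a given classifier, let $f(\cN)$ be the conditional probability that it chooses the first class, with $f=0$ if there are more than $d$ columns. It suffices to show that the means of $f(\cN)$ under the two classes differ by $o(1)$, uniformly in $f$.

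\emph{Step 2: one signal at a time.} Switch the test values of the $s$ signal blocks from $P_1$ to $P_2$, one block at a time. At any step, let $\cN_0$ consist of the columns of the noise blocks and of the other $s-1$ signal blocks. Write $\bP^T=(P_1^T)^{\otimes n_1}\otimes(P_2^T)^{\otimes n_2}$. For $T\subseteq[r]$ and a measure $0\le\Theta\le\bP^T$ on the training values, define
\[
\Gamma_T(\Theta)=\int Ef(\cN_0+\bx_T)\ \{\Theta\otimes(P_1^T-P_2^T)\}(d\bx_T),
\]
where $\bx_T$ is a collection of columns indexed by $T$. Let $\varepsilon_T$ be the supremum of $|\Gamma_T(\Theta)|$ over $\Theta$, over $f$ with values in $[0,1]$, and over the steps. Each step changes the mean of $f$ by at most $\varepsilon_{[r]}$. It therefore suffices to prove that $s\varepsilon_T\to0$ for every $T$. We use induction on $|T|$.

\emph{Step 3: the induction.} If $P^T$ is uninformative or $T$ is empty, then $\varepsilon_T=0$. Let $P^T$ be informative, and drop $T$ from the notation for $\lambda$ and $H$. Put
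\[
v_\pi=\frac{s}{(d')^{|\pi|}}\,\frac{d\bP^T}{dH_\pi^{\otimes n}},\qquad \alpha_T=s\int\min\{1,\min_\pi v_\pi\}\,d\bP^T .
\]
The integrand in $\alpha_T$ is at most $\prod_\pi v_\pi^{\lambda_\pi}$. So \eqref{cert} and \eqref{regime} give $\alpha_T\to0$.

Partition the space of training values into the set $A_0=\{\min_\pi v_\pi>1\}$ and sets $A_\pi$ on which $v_\pi=\min_{\pi'}v_{\pi'}\le1$. Clearly,
\[
|\Gamma_T(\Theta\mathbb I_{A_0})|\le\bP^T(A_0)\le\alpha_T/s .
\]
Now fix $\pi$. Let $S_U$ be the operator that adds the columns $\bx_U$ to the argument of $f$. Expanding the product gives
\begin{equation}\label{expand}
S_T=\prod_{B\in\pi}(S_B-1)-\sum_{\pi'\subsetneq\pi}(-1)^{|\pi|-|\pi'|}S_{U(\pi')},\qquad U(\pi')=\bigcup_{B\in\pi'}B .
\end{equation}
Apply both sides to $f$ at $\cN_0$, take expectations, and integrate against $\Theta\mathbb I_{A_\pi}\otimes(P_1^T-P_2^T)$. The left side becomes $\Gamma_T(\Theta\mathbb I_{A_\pi})$. A term of the sum, with $U=U(\pi')\subsetneq T$, becomes $\pm\Gamma_U(\Theta')$. Here $\Theta'$ is the marginal of $\Theta\mathbb I_{A_\pi}$ on $U$, so $\Theta'\le\bP^U$. This term is therefore at most $\varepsilon_U$ in absolute value.

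It remains to bound the product in \eqref{expand}. For $B\in\pi$, the noise blocks of kind $(T,\pi,B)$ form a Poisson process with intensity $d'(H_\pi^B)^{\otimes(n+1)}$. These processes are independent, and $S_B$ amounts to adding one point to the process indexed by $B$. Condition on all the other blocks and apply Lemma \ref{poisson}. The density $\psi$ of our signed measure with respect to the product of the intensities satisfies
\[
|\psi|\le\frac{v_\pi}{s}\,\mathbb I_{A_\pi}\,\Big|\frac{d(P_1^T-P_2^T)}{dH_\pi}\Big| ,
\]
where the last factor is evaluated at the test values. By A2 and $H_\pi\ge\nu^T/C$, that factor has norm at most $C$ in $L^2(H_\pi)$. Hence
\[
\|\psi\|_{L^2}^2\le C\int_{A_\pi}\frac{v_\pi^2}{s^2}\,(d')^{|\pi|}\,dH_\pi^{\otimes n}=\frac Cs\int_{A_\pi}v_\pi\,d\bP^T\le\frac{C\alpha_T}{s^2}.
\]
Adding the contributions of $A_0$ and of all the sets $A_\pi$, we find that
\[
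s\varepsilon_T\le\alpha_T+C\sqrt{\alpha_T}+C\sum_{U\subsetneq T}s\varepsilon_U\longrightarrow0 .
\]
This completes the induction. Every classifier thus has average error $1/2-o(1)$ under the prior, and the theorem follows. \QEDB

\subsection*{The critical rates}

\noindent{\bf Proof of Proposition \ref{prop1}:}
For $\sigma=0$, the only admissible law in \eqref{Rex} is $Q=P$. Consider a partition of the $r$ coordinates and the label into at least two parts. Let $\pi$ be its restriction to the coordinates. If the label forms a part by itself, the normalized divergence is $K_\pi(P)/|\pi|$. Otherwise the label joins a proper subset of the coordinates, and by purity it is independent of that subset. The divergence is again $K_\pi(P)$, but it is now divided by $|\pi|-1$. Such partitions do not lower the minimum, which proves (a).

For (b), take $T=[r]$ and $Q=P$ in \eqref{Rcl}, and use $|\pi|\le r$. The second inequality holds because $\Rex$ is nonincreasing in $\sigma$. \QEDB

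\medskip\noindent{\bf Proof of Proposition \ref{prop2}:}
Here $P$ is pure and $\nu$ is the standard normal distribution. Put $\chi(x)={\rm sign}(x_1\cdots x_r)$. Given $Q$ with $D(Q\|P)<\infty$, let $t=\frac12\int\chi\,d(Q_1-Q_2)$. Code the label as $\pm1$, and apply the data processing inequality to the product of the label and $\chi$. This gives
\[
D(Q\|P)\ge h_\theta(t),\qquad K_\pi(Q)\ge h_0(t).
\]
Moreover, (F1) and the form of the densities give
\[
K_\pi(Q)\le D(Q\|\nu)=D(Q\|P)+h_0(t)-h_\theta(t).
\]
The first two inequalities show that $r\Rex$ is at least the stated minimum. The first and the third, used with the partition into singletons, show that $r\Rcl$ is at most the stated maximum.

Conversely, let $Q$ have densities $(1\pm t\chi)\varphi_r$. Then $\bar Q=\nu$, so $K_\pi(Q)=h_0(t)$ for every $\pi$, and $D(Q\|P)=h_\theta(t)$. These laws attain both bounds. \QEDB

\end{document}
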